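# An Ω(n log n) lower bound for the Metropolis Glauber dynamics for proper colourings on every graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixing time of $O(n\log n)$ for the Glauber dynamics on the colourings of an $n$-vertex graph is usually called optimal, but the general lower bound of Hayes and Sinclair decays as the maximum degree grows. We prove that the Metropolis form of the Glauber dynamics needs $\Omega(n\log n)$ steps on every graph and with any number $k\ge2$ of colours, with an absolute implied constant. The bound improves by a factor $(1+d/k)^{1/100}$ when the average degree is $d$, so $O(n\log n)$ mixing is possible only if $k=\Omega(d)$. For the heat-bath form we prove the same bound on every graph, with a constant that depends only on $k$.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, maximum degree $D$ and average degree $d$. Let $C$ be a set of $k\ge 2$ colours, and assume that $G$ has a proper $k$-colouring. Given such a colouring, a colour is *available* at $v$ if no neighbour of $v$ has it.

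One step of the *Glauber dynamics* proposes a uniformly random colour at a uniformly random vertex, and accepts it if it is available. This is the Metropolis form of the chain, and we use the name in this sense throughout. The *heat-bath dynamics* instead gives the chosen vertex a uniformly random available colour. We write $\tau$ for the mixing time, which is defined in Section 2.

Much is known about upper bounds on $\tau$. Jerrum [8] proved rapid mixing for $k>2D$, and Vigoda [14] for $k>11D/6$. Dyer, Greenhill and Molloy [6] obtained $\tau=O(n\log n)$, uniformly in $D$, for $k$ a small fraction below $2D$. For the heat-bath dynamics, Boban et al. [1] recently proved $\tau=O_\delta(n\log n)$ when $k\ge(1+\delta)D$ and $D$ is large, and Mizgerd [12] proved polynomial mixing when $k\ge D+2$.

The order $n\log n$ is regarded as best possible because it takes that long to visit every vertex, and this is the reason offered in [6]. It is not a proof, since the visited vertices might conceal the unvisited ones. Lower bounds were first proved for the empty graph [4] and the path [5]. Hayes and Sinclair [7] then proved a bound of order $n\log n/(D\log^2D)$ for general spin systems. They also constructed systems of unbounded degree which mix in $O(n)$ steps, so the heuristic can fail.

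This left the question of whether a bound of order $n\log n$, independent of $D$, holds for the Ising model and for colourings. Ding and Peres [3] settled the ferromagnetic Ising model using monotonicity, which colourings lack. Our main result answers the question for the Glauber dynamics on colourings.

**Theorem 1** *There is an absolute constant $\gamma>0$ such that, for every $k\ge2$ and every $k$-colourable graph with $n$ vertices and average degree $d$, the Glauber dynamics satisfies*
$$\tau\ \ge\ \gamma\,(1+d/k)^{1/100}\,n\log n .$$

Thus the theorem of [6] is optimal, up to constant factors, in two senses. Its mixing time cannot be improved on any family of graphs. Its number of colours cannot be reduced to $o(D)$ on any family of regular graphs.

A *local rule* specifies a symmetric stochastic matrix on $A$, for each vertex $v$ and each $A\subseteq C$. The corresponding chain chooses $v$ uniformly and recolours it using the matrix for its set of available colours. Both chains above are of this kind.

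**Theorem 2** *(i) For each $k\ge2$ there is $\gamma_k>0$ such that, on every $k$-colourable graph, every chain given by a local rule satisfies $\tau\ge\gamma_k(1+d)^{1/100}\,n\log n$.*

*(ii) For each $\delta>0$ there is $\gamma_\delta>0$ such that the heat-bath dynamics satisfies $\tau\ge\gamma_\delta\, n\log n$ whenever $k\ge\max\{2,(1+\delta)D\}$.*

Part (ii) is an easy by-product, and shows that the bound of [1] is tight for unbounded degrees. We do not obtain a bound for the heat-bath dynamics that is uniform over all $k$ and $D$. We have not tried to optimise the constants or the exponent $1/100$.

The proof follows a measure of similarity between the current and initial colourings. As in [7], reversibility shows that its mean decays at most exponentially. As in [3], we may assume that the spectral gap is not too small, which controls its variance at equilibrium. The difficulty is to control its variance at time $t$. The usual estimate lets a disagreement spread at rate $\beta=D/k$, and this is enough only when $\beta$ is bounded. We overcome this in three steps.

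1. Near any vertex of large degree $\beta k$ there is an observable which relaxes at rate at most $\beta^{-0.99}$.
2. In the stationary chain, disagreements spread at rate at most $\beta^{0.95}$ among vertices of degree below $\beta k$. For Theorem 1 we prove this by counting paths of influence both forwards and backwards in time. This use of time reversal is in the spirit of Lyons and Zheng [11].
3. The variance is an analytic function of time, so a bound at short times can be carried to much longer ones. Similar continuation arguments are used for heat kernels [2].

The plan of the paper is as follows. Section 2 gives notation and the continuation argument. The slow observables are constructed in Section 3, the spread of disagreements is analysed in Section 4, and Section 5 completes the proofs.

## 2 Notation, and continuation in time

Let $\Omega$ be the set of proper $k$-colourings of $G$ and let $\pi$ be the uniform distribution on $\Omega$. Write $N(v)$ for the set of neighbours of $v$, and $N(S)=\bigcup_{v\in S}N(v)$. Write $H(X,Y)$ for the Hamming distance between colourings. The mixing time $\tau$ is the least number of steps after which the chain is within total variation distance $1/4$ of $\pi$, from every initial state. It is infinite if there is no such number. Logarithms are natural, and $\ell=\log n$.

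We work in continuous time, with each vertex updated at rate 1. If $P$ is the transition matrix, the semigroup is $P_s=e^{sn(P-I)}$ and the Dirichlet form is $\mathcal E(f)=n\,\mathbf E_\pi[f\,(I-P)f]$. For vector-valued $f$ we sum $\mathcal E$ over the coordinates.

Given $g:\Omega\to\mathbb R^m$, and the chain $(X_s)$ started from $X_0\sim\pi$, define
$$K(X,Y)=\langle g(X),g(Y)\rangle,\qquad \Psi(s)=\mathbf E\big[\mathrm{Var}\big(K(X_0,X_s)\mid X_0\big)\big].$$

**Lemma 1** *Suppose that $\mathbf E_\pi|g|^2=N>0$, that $|g|^2\le BN$ everywhere, and that $\mathcal E(g)\le\lambda N$.*

*(i) For all $t\ge0$ we have $\mathbf E[K(X_0,X_t)]\ge Ne^{-\lambda t}$.*

*(ii) Let $0<s_0\le t$ and $A_0\ge0$. If $\Psi(s)\le N^2e^{-A_0}$ for all $s\in[0,s_0]$, then*
$$\Psi(t)\le 2B^2N^2\exp\left(-\frac{A_0s_0}{2t}\right).$$

**Proof.** By the spectral theorem, $\mathbf E[K(X_0,X_t)]=N\int e^{-yt}\,d\nu(y)$ for a probability measure $\nu$ with mean at most $\lambda$. Jensen's inequality gives (i).

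For (ii), write
$$\Psi(z)=\sum_{\alpha,\alpha'}\mathbf E_\pi\big[g_\alpha g_{\alpha'}P_z(g_\alpha g_{\alpha'})\big]-\mathbf E_\pi\Big[\Big(\sum_\alpha g_\alpha P_zg_\alpha\Big)^2\Big].$$
This is an entire function of $z$. When $\operatorname{Re}z\ge0$, the operator $P_z$ is a contraction of complex $L^2(\pi)$. The first term then has modulus at most $\mathbf E_\pi|g|^4\le B^2N^2$, and the second at most $BN\,\mathbf E_\pi|P_zg|^2\le BN^2$. Since $B\ge1$, we get $|\Psi|\le2B^2N^2$ on the right half-plane.

We may assume $t>s_0$. The map $z\mapsto\sqrt{z^2-s_0^2}$ takes the right half-plane, slit along $[0,s_0]$, conformally onto the right half-plane. The two sides of the slit go to $[-is_0,is_0]$. Hence the harmonic measure of the slit, seen from $t$, is $(2/\pi)\arcsin(s_0/t)\ge s_0/(2t)$.

The subharmonic function $\log(|\Psi|/2B^2N^2)$ is at most $0$ on the half-plane and at most $-A_0$ on the slit. By the two-constants theorem [13], its value at $t$ is at most $-A_0$ times this harmonic measure. □

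We also use Mecke's formula and the Poincaré inequality for a Poisson process $\Pi$ with intensity $\mu$ (see [9]). Together they give
$$\mathrm{Var}\,F(\Pi)\le\int\mathbf E\big[(F(\Pi+y)-F(\Pi))^2\big]\,d\mu(y)=\mathbf E\sum_{y\in\Pi}\big(F(\Pi)-F(\Pi-y)\big)^2. \tag{1}$$

## 3 Preliminary results

We treat three settings together:

- **(G)** the Glauber dynamics, with $k$ arbitrary;
- **(F)** any local rule, with $k$ fixed;
- **(H)** the heat-bath dynamics, with $k\ge(1+\delta)D$.

A *constant* is absolute in (G), may depend on $k$ in (F), and may depend on $\delta$ in (H). We write $y\lesssim z$ if $y\le\ell^{O(1)}z$.

Fix a large constant $\beta_*$, with $\beta_*>k$ in setting (F). Then fix a small constant $\kappa\in(0,1]$, to be specified in Section 5. Put
$$b=\max\{\beta_*,\,d/(2k)\},\qquad t=\kappa\,b^{0.01}\,\ell .$$
From now on we assume that $n$ exceeds a large constant and that $\tau\le nt/8$, and we seek a contradiction. This will prove both theorems for large $n$, since $3b\ge1+d/k$. Bounded values of $n$ are covered by decreasing the constants in the theorems, because $\tau\ge1$.

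After $4\tau$ steps the distance from $\pi$ is at most $1/16$. With probability $1-o(1)$, the continuous-time chain makes at least $nt/2$ steps by time $t$. Therefore
$$\mathrm{d_{TV}}(P_t(\xi,\cdot),\pi)\le1/8\qquad\text{for all }\xi\in\Omega. \tag{2}$$
It follows that every nontrivial eigenvalue of $P_t$ is at most $1/4$ (see [10] for these standard facts). Hence
$$\mathrm{Var}_\pi f\le t\,\mathcal E(f)\qquad\text{for all } f. \tag{3}$$

**Lemma 2** *We have $D\le k\ell^{1/0.98}$, and hence $b\le\ell^{1/0.98}$ and $t\le\ell^2$. Moreover, there is $B\lesssim1$ such that each vertex $w$ has a function $g_w:\Omega\to\mathbb R^C$ with the following properties.*

*(i) $\mathbf E_\pi g_w=0$, $\ \mathbf E_\pi|g_w|^2=1$ and $|g_w|^2\le B$.*

*(ii) $\mathcal E(g_w)\le2$. If $w$ has degree $\beta k$ with $\beta\ge\beta_*$, then $\mathcal E(g_w)\le\beta^{-0.99}$.*

*(iii) If $X$ and $Y$ differ only on the set $Q$, then for all $\xi\in\Omega$,*
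$$|\langle g_w(\xi),\,g_w(X)-g_w(Y)\rangle|\le2B\big(\mathbf 1[w\in Q]+|Q\cap N(w)|/k\big).$$

**Proof.** By symmetry, the colour of each vertex is uniform under $\pi$. Define the *colour vector* of $w$ by
$$g_w(X)=(1-1/k)^{-1/2}\big(\mathbf 1[X(w)=c]-1/k\big)_{c\in C}.$$
It satisfies (i) and (iii) with $B=1$. Its Dirichlet form is at most twice the mean rate at which $w$ changes colour, so is at most 2. We use the colour vector whenever $w$ has degree less than $\beta_*k$.

Now let $w$ have degree $\beta k$ with $\beta\ge\beta_*$, which cannot happen in (H). Let $Z_c$ be the number of neighbours of $w$ with colour $c$, and let $Z$ be any one of these variables. Then $\mathbf E_\pi Z=\beta$. A move changes $Z$ by at most 1, and $Z$ decreases at rate at most $Z$. So, by reversibility,
$$\mathcal E(\varphi(Z))\le\mathbf E_\pi\big[Z\,(\varphi(Z)-\varphi(Z-1))^2\big]$$
for any function $\varphi$. There are three cases.

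*Case 1: $\pi(Z=0)\le1/\beta$.* The colour of $w$ is absent from $N(w)$, so $\pi(Z=0)\ge1/k$, and we must be in setting (G). The mean rate at which $w$ changes colour is then at most $\pi(Z=0)$. Hence the colour vector has $\mathcal E(g_w)\le2/\beta$.

*Case 2: $\pi(Z=0)>1/\beta$ and $\pi(Z\le\beta/2)\le1/2$.* Let $\varphi(z)=e^{-\alpha z}$ with $\alpha=4\log\beta/\beta$, and let $m=\mathbf E_\pi[\varphi(Z)^2]$. Then $m>1/\beta$, and $\varphi(z)\le\beta^{-2}$ for $z>\beta/2$. By Cauchy–Schwarz,
$$\mathbf E_\pi\varphi(Z)\le\sqrt{m/2}+\beta^{-2}\le0.8\sqrt m,$$
so $\mathrm{Var}_\pi\varphi(Z)\ge m/3\ge1/(3\beta)$. Also
$$\mathcal E(\varphi(Z))\le(e^\alpha-1)^2\,(\beta m/2+\beta^{-3})\le4\alpha^2\beta m .$$
The ratio of the Dirichlet form to the variance is at most $192\log^2\beta/\beta$.

*Case 3: neither of the above.* Now $\pi(Z\le\beta/2)>1/2$, so $\mathrm{Var}_\pi Z\ge\beta^2/8$. On the other hand $\mathcal E(Z)\le\beta$, so (3) gives $\mathrm{Var}_\pi Z\le t\beta$. Thus $\beta\le8t$ and $\mathbf E_\pi Z^2\le9t\beta$.

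Let $\varphi(z)=\min\{z,36t\}/(36t)$. Since $\mathbf E_\pi(Z-36t)_+\le\mathbf E_\pi Z^2/(36t)\le\beta/4$, the variable $\min\{Z,36t\}$ has mean at least $3\beta/4$. Its variance is therefore at least $\beta^2/32$, and its Dirichlet form is at most $\beta$. The ratio for $\varphi(Z)$ is at most $32/\beta$.

In Cases 2 and 3, put $\sigma^2=\mathrm{Var}_\pi\varphi(Z)$ and
$$g_w=(k\sigma^2)^{-1/2}\big(\varphi(Z_c)-\mathbf E_\pi\varphi(Z)\big)_{c\in C}.$$
As $\varphi(Z)\in[0,1]$, property (i) holds with $B=\sigma^{-2}$. So does (iii), because at most $2|Q\cap N(w)|$ of the $Z_c$ differ between $X$ and $Y$.

In all three cases $\mathcal E(g_w)\le\beta^{-0.99}$, since $\beta_*$ is large. Hence (3) gives $\beta^{0.99}\le t\le b^{0.01}\ell$. If $D/k\ge\beta_*$, apply this with $\beta=D/k\ge b$ to get $D/k\le\ell^{1/0.98}$. Otherwise that bound is trivial. Finally, $\sigma^{-2}=O(\beta+t^2)\lesssim1$. □

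Next we find a range of degrees which contains many vertices, with comparatively few vertices above it. Let $\beta_0=b$ and $\beta_{r+1}=\beta_r^{1.01}$. Let $W_r$ be the set of vertices of degree at least $\beta_rk$, except that $W_0=V$ if $b=\beta_*$. When $b>\beta_*$, the set $W_0$ consists of the vertices of degree at least $d/2$, and there are at least $nd/(2D)$ of them. In either case $|W_0|\ge n/\ell^2$.

Put $a_r=1/(20(r+1)^2)$, and fix the least $r\ge0$ with $|W_{r+1}|\le n^{-a_r}|W_r|$. It exists because the sets are eventually empty. From now on, let
$$W=W_r,\quad N=|W|,\quad U=W_{r+1},\quad a=a_r,\quad\beta=\beta_{r+1},\quad R=\beta^{0.95}.$$
Since $\sum_j a_j<0.09$, we have
$$N\ge n^{0.9},\qquad |U|\le n^{-a}N,\qquad\beta_r\le\ell^{1/0.98},\qquad R\le\beta_r^{0.96}. \tag{4}$$
In particular $\beta\lesssim1$ and $r\le\log\ell$. Every vertex outside $U$ has degree less than $\beta k$.

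Take $g=(g_w)_{w\in W}$, and define $K$ and $\Psi$ as in Section 2. The hypotheses of Lemma 1 hold with
$$\lambda=2\beta_*\,\beta_r^{-0.99}.$$
Let $\omega(v)=\mathbf 1[v\in W]+|N(v)\cap W|/k$. By Lemma 2,
$$|K(\xi,X)-K(\xi,Y)|\lesssim\sum_{v:\,X(v)\ne Y(v)}\omega(v),\qquad\max_v\omega(v)\lesssim1,\qquad\sum_v\omega(v)\lesssim N. \tag{5}$$

## 4 Calculations

The aim of this section is to prove, in each of the three settings, that
$$\Psi(s)\lesssim e^{Rs}N^2n^{-a/2}\qquad\text{for }0\le s\le t. \tag{6}$$

Fix $s$. Throughout the section, $(X_u)$ denotes the chain in which *the vertices of $U$ are never updated*, started from $X_0\sim\pi$. It is still stationary and reversible. Let $(Y_u)$ be the original chain, with $Y_0=X_0$ and with the same random updates outside $U$. We will show that
$$\mathbf E\big[\mathrm{Var}(K(X_0,X_s)\mid X_0)\big]\lesssim e^{Rs}n^{3/2}, \tag{7}$$
$$\mathbf E\big[(K(X_0,X_s)-K(X_0,Y_s))^2\big]\lesssim e^{Rs}N^{3/2}|U|^{1/2}. \tag{8}$$
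Since $\Psi(s)$ is at most twice the sum of the left-hand sides, these bounds and (4) imply (6). Setting (G) occupies Sections 4.1–4.3. The other two are treated in Section 4.4.

### 4.1 Paths of influence

The process $X$ is driven by a Poisson process of *events* in $[0,s]$. Each pair $(v,c)$ with $v\notin U$ is proposed at rate $1/k$. An event is *accepted* if $c$ is available at $v$, which includes the case that $v$ already has colour $c$. Otherwise it is *rejected*, and its *blocker* is the first neighbour of $v$ with colour $c$, in a fixed ordering of $V$. These terms always refer to $X$.

The *forward label* $c^+(e)$ of an event $e$ is the proposed colour. If $e$ is accepted, its *backward label* $c^-(e)$ is the colour of its vertex just before $e$. If $e$ is rejected, we set $c^-(e)=c^+(e)$.

For each vertex, the map (old colouring, $c^+$) $\mapsto$ (new colouring, $c^-$) is an involution of $\Omega\times C$ which preserves acceptance. So, given the times and vertices of the events, $X_s$ and the backward labels are independent and uniform. We conclude that *the process has the same law when time is reversed and the two labels are exchanged*.

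Define a directed graph on the events. For $e$ earlier than $e'$, there is an arc $e\to e'$ in each of the following cases.

- **Type (a):** $e'$ is the next event at the same vertex as $e$.
- **Type (b):** $e'$ is rejected, and $e$ is the last event before $e'$ at the blocker of $e'$.
- **Type (c):** their vertices are adjacent, $c^-(e)=c^+(e')$, $e$ is rejected and $e'$ is accepted.
- **Type (d):** their vertices are adjacent, $c^-(e)=c^+(e')$, and both are accepted.

Paths are directed, and a single event counts as a path.

We compare $X$ with a second process $X'$, where $X'_0=X_0$, in two situations.

- $X'$ is obtained by deleting one event. We call that event the *source*.
- $X'=Y$. A *source* is then an event at a neighbour of some $u\in U$ whose forward label is the current colour of $u$ in $X$ or in $Y$.

**Lemma 3** *If $v\notin U$ and $X_s(v)\ne X'_s(v)$, then there is a path from a source to an event at $v$.*

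**Proof.** Call an event *tainted* if $X$ and $X'$ differ at its vertex just after it. Whenever the processes differ at a vertex outside $U$, the latest event there is tainted. So it suffices to show that each tainted event $e'$, other than a source, receives an arc from a tainted event.

Let $e'$ propose $c$ at $v$. If the processes already differed at $v$, there is a suitable arc of type (a). Otherwise exactly one of them accepts $c$.

Suppose only $X'$ accepts. Then the processes differ at the blocker. The blocker is not in $U$: in the first situation the processes agree on $U$, and in the second $e'$ would be a source. This gives an arc of type (b).

Suppose only $X$ accepts. Then some neighbour $u$ has $X'(u)=c\ne X(u)$, and $u\notin U$ for the same reason. Let $e$ be the event at $u$ at which this relation last became true. It is tainted. At $e$, either $X'(u)$ changed to $c$ and $X$ rejected $c$, or $X(u)$ moved away from $c$. In both cases $c^-(e)=c$, so $e\to e'$ is an arc of type (c) or (d). □

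### 4.2 Counting paths in both directions

An event can send out arcs at rate $\beta$, so the obvious bound on the number of paths grows like $e^{\beta s}$. Two features let us do better. First, an event receives at most one arc of type (b). Second, a colour cannot be accepted until all neighbours holding it have been updated, so an event rarely receives two short arcs of type (d). By time reversal, an event also rarely sends two.

To combine these facts we give each arc three weights. Let $x=\beta^{1/20}$, so that $R=x^{19}$ and $\beta/R=x$. Let $\zeta=x^{-2}$.

An arc $e\to e'$ has *out-rank* $j$ if $e'$ is the $j$th earliest event receiving an arc of that type from $e$. It has *in-rank* $i$ if $e$ is the $i$th latest event sending an arc of that type to $e'$. Its *duration* $h$ is the time between $e$ and $e'$. Put $\rho(1)=1$, and $\rho(j)=x^2j^2$ for $j\ge2$. The weights are as follows.

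| Type | $w_0$ | $w_1$ | $w_2$ | $w_0w_1w_2$ |
|---|---|---|---|---|
| (a), (b) | $\zeta j^{-2}$ | $x^{-5}j^2$ | $x^{17}$ | $x^{10}$ |
| (c) | $\zeta j^{-2}$ | $x^{-5}j^2$ | $x^{-3}$ | $x^{-10}$ |
| (d) | $(1-6\zeta)/\rho(j)$ | $\rho(i)/\big((1-6\zeta)\rho(j)\big)$ | $\rho(j)^2/\rho(i)$ | $1$ |

The weight of a path is the product of the weights of its arcs. An arc of type (c) leaves a rejected event, and only arcs of types (a) and (b) enter such events. Hence every path $p$ satisfies
$$w_0(p)\,w_1(p)\,w_2(p)\ge x^{-10}. \tag{9}$$

Write $\mathbf E_e^+$ for expectation conditional on the history up to and including $e$. Write $\mathbf E_e^-$ for the corresponding expectation in the reversed process. The next lemma is the key estimate.

**Lemma 4** *Summing over the arcs of type (d) which leave an event $e$, we have*
$$\mathbf E_e^+\sum\frac{\rho(i)^2}{\rho(j)}\,e^{-Rh}\le\frac{x}{x+1}+2\zeta .$$

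**Proof.** Let $e$ be at vertex $u$, let $c=c^-(e)$, and measure time from $e$. The arcs end at proposals of $c$ in $N(u)$, and these form a Poisson process of rate at most $\beta$. So the arc of out-rank $j$ satisfies
$$\mathbf E_e^+[e^{-Rh}]\le\Big(\frac{\beta}{\beta+R}\Big)^j=\Big(\frac x{x+1}\Big)^j, \tag{10}$$
where a missing arc contributes zero. The arcs with $i=1$ therefore contribute at most $x/(x+1)+\sum_{j\ge2}1/\rho(j)\le x/(x+1)+\zeta$.

For the other arcs, fix $v\in N(u)\setminus U$ and $h>0$. Let $m$ be the number of accepted events in $N(v)$ during $(0,h)$ with backward label $c$. An arc from $e$ ending at $v$ at time $h$ would have in-rank $m+1$. We claim that
$$\mathbf E_e^+\big[(m+1)^4\,\mathbf 1[m\ge1,\ c\text{ is available at }v\text{ at time }h]\big]=O\big(he^{5h}(1+\beta h)^5\big). \tag{11}$$

Let $M$ be the number of neighbours of $v$ with colour $c$ just after $e$. Let $J$ be the number of proposals of $c$ in $N(v)$ during $(0,h)$, and let $J'$ be a Poisson variable with mean $\beta h$. Each event counted by $m$ is either the first accepted event at one of the $M$ vertices, or the next accepted event at its vertex after an accepted proposal of $c$. Hence $m\le M+J$.

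Suppose $M\ge1$. For $c$ to be available at time $h$, each of the $M$ vertices must have had an event. This has probability at most $q^M$, where $q=1-e^{-h}$. Conditional on it, $J$ is stochastically at most $M+J'$. The left side of (11) is therefore at most
$$q^M\,\mathbf E[(1+2M+J')^4]=O\big(q^MM^4(1+\beta h)^4\big).$$
Since $q^MM^4\le24q(1-q)^{-5}\le24he^{5h}$, we obtain (11).

Suppose $M=0$. Then $m\ge1$ requires two events at a single neighbour of $v$, the first of which proposes $c$. The expected number of such pairs is at most $\beta h^2/2$. By Mecke's formula, the left side of (11) is at most $(\beta h^2/2)\,\mathbf E[(3+J')^4]$. This proves the claim.

There are at most $\beta k$ choices of $v$, and each proposes $c$ at rate $1/k$. Using $\rho(j)\ge1$, the arcs with $i\ge2$ contribute at most
$$x^4\beta\int_0^\infty O\big(he^{5h}(1+\beta h)^5\big)\,e^{-Rh}\,dh=O(x^9\beta/R^2)=O(x^{-9}).$$
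This is at most $\zeta$, since $\beta\ge\beta_*$ is large. □

**Lemma 5** *For every event $e$,*
$$\sum_{p\text{ from }e}w_0(p)\le x^2,\qquad\mathbf E_e^+\sum_{p\text{ from }e}w_1(p)\le2xe^{Rs},\qquad\mathbf E_e^-\sum_{p\text{ to }e}w_2(p)\le2xe^{Rs}.$$

**Proof.** Since $\sum_j j^{-2}<1.65$, the arcs leaving an event have total $w_0$-weight at most
$$\zeta+3.3\zeta+(1-6\zeta)(1+0.65\zeta)\le1-\zeta.$$
Summing over path lengths gives the first bound.

For the second, note that (10) holds for each type of arc. For type (b), this is because the arcs end at neighbouring proposals of the colour which the vertex of $e$ has just after $e$. Now $\sum_jj^2(x/(x+1))^j\le3x^3$. So, summing over all arcs leaving $e$ and using Lemma 4,
$$\mathbf E_e^+\sum w_1e^{-Rh}\le9\zeta+\frac1{1-6\zeta}\Big(\frac x{x+1}+2\zeta\Big)\le1-\frac1{2x}.$$
The existence and $w_1$-weight of a path are determined by the history up to its last event. We may therefore apply the strong Markov property at that event and use induction on $L$. The paths from $e$ with $L$ arcs, each arc discounted by $e^{-Rh}$, have expected total weight at most $(1-1/(2x))^L$. The discount on any path is at least $e^{-Rs}$, so summing over $L$ gives the second bound.

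For the third, reverse time and consider $\mathbf E^-_e\sum w_2e^{-Rh}$ over the arcs entering $e$.

- There is at most one arc of type (a) and one of type (b). Each comes from the next event, in reversed time, at a vertex which is already known. Each contributes at most $x^{17}/R=\zeta$.
- Arcs of type (c) come from neighbouring events with backward label $c^+(e)$. In reversed time these occur at rate at most $\beta$, so they contribute at most $x^{-3}\beta/R=\zeta$.
- Time reversal preserves the definition of type (d) and exchanges the two ranks. By Lemma 4, these arcs contribute at most $x/(x+1)+2\zeta$.

The total is again at most $1-1/(2x)$. The existence and $w_2$-weight of a path are determined by the reversed history down to its first event, so the same induction applies. □

### 4.3 The variance for the Glauber dynamics

We first prove (7). For an event $e$, let $\Gamma(e)$ be the number of paths from $e$. Let $S_1(e)$ and $S_2(e)$ be their total $w_1$- and $w_2$-weights. By (9), Hölder's inequality and the first bound of Lemma 5,
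$$\Gamma(e)\le x^4\big(S_1(e)S_2(e)\big)^{1/3},\qquad\text{so}\qquad\Gamma(e)^{3/2}\le x^6\big(S_1(e)+S_2(e)\big).$$
The expected number of events is at most $ns$. We bound $\sum_eS_1(e)$ by the second part of Lemma 5. We bound $\sum_eS_2(e)$ by the third part, after grouping the paths by their last event. Since $x\lesssim1$ and $s\lesssim1$, this gives
$$\mathbf E\sum_e\Gamma(e)^{3/2}\lesssim ne^{Rs}.$$

By Lemma 3, deleting $e$ changes $X_s$ at no more than $\min\{n,\Gamma(e)\}$ vertices. By (5), the square of the resulting change in $K(X_0,X_s)$ is $\lesssim n^{1/2}\Gamma(e)^{3/2}$. Applying (1) conditionally on $X_0$ proves (7).

For (8), take $X'=Y$. Sources occur at rate at most $2|U|D/k\lesssim|U|$. Whether an event is a source depends only on the history up to that event and on the updates in $U$. Those updates are independent of $X$, so the forward bound in Lemma 5 applies to each source.

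Write $\omega(p)$ for the value of $\omega$ at the vertex where $p$ ends. Since $w_0(p)\le1$, inequality (9) gives $w_1(p)w_2(p)\ge x^{-10}$. By Cauchy–Schwarz, Lemma 5 and (5),
$$\begin{aligned}
\mathbf E\sum_{p\text{ from a source}}\omega(p)&\le x^5\Big(\mathbf E\sum_{p\text{ from a source}}\omega(p)w_1(p)\Big)^{1/2}\Big(\mathbf E\sum_{\text{all }p}\omega(p)w_2(p)\Big)^{1/2}\\
&\lesssim e^{Rs}\,(|U|N)^{1/2}.
\end{aligned}$$
Also $\sum_{u\in U}\omega(u)\lesssim|U|\le(|U|N)^{1/2}$. Hence Lemma 3 and (5) give
$$\mathbf E\,|K(X_0,X_s)-K(X_0,Y_s)|\lesssim e^{Rs}(|U|N)^{1/2}.$$
Since $|K|\le BN$, we obtain (8).

### 4.4 Other update rules

In settings (F) and (H), each update carries an independent random mark. The new colour is a function of the mark, the vertex, its old colour and its set of available colours. We again compare $X$ with a second process $X'$, and we associate a set $T$ with the comparison.

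- For (7), $X'$ has one extra update, at a fixed time and a fixed vertex $v\notin U$. Here $T=\{v\}$.
- For (8), $X'=Y$ and $T=U\cup N(U)$. We may assume $U\neq\emptyset$, so this occurs only in (F), where $|T|\lesssim|U|$.

Let $Q_u$ consist of $T$ and all vertices at which the processes have differed by time $u$. A new vertex can join this set only at an update where its two sets of available colours differ. We claim that
$$\mathbf E\,|Q_s|^2\le e^{Rs}(|T|+\ell)^2+1. \tag{12}$$
Since $H(X_s,X'_s)\le|Q_s|$, this claim gives (8) by (5). It also gives (7), by (5) and the first form of (1).

If $Q$ grows at rate at most $(R/3)(|Q|+\ell)$, then $(|Q|+\ell)^2$ has drift at most $R(|Q|+\ell)^2$. So it suffices to establish this rate up to a stopping time which is less than $s$ with probability at most $n^{-2}$.

**Setting (H).** Let the mark be a random ordering of $C$, and give the vertex its first available colour. The two available sets at $v$ each have size at least $k-D$, and their symmetric difference has size at most $2|N(v)\cap Q|$. So $Q$ grows at rate at most $2D|Q|/(k-D)\le2|Q|/\delta$. This is small enough, since $\beta_*$ is large in terms of $\delta$.

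**Setting (F).** Given a colouring, a set $A\subseteq V$ and a colour $c$, let $f_c(A)$ be the number of vertices of $A$ at which $c$ is available. Let $z_c(A)$ be the number which have colour $c$. We first show that, for $m>0$,
$$\pi\big(f_c(A)\ge m,\ z_c(A)\le m/(2k^2)\big)\le k\,e^{-m/(8k^2)}. \tag{13}$$
Fix a partition of $A$ into $k$ independent sets. If $f_c(A)\ge m$, then one part $A'$ has $f_c(A')\ge m/k$. Conditioning on the colours outside $A'$ determines where in $A'$ the colour $c$ is available. Those vertices then take colour $c$ independently, each with probability at least $1/k$. Chernoff's bound and a union bound over the parts give (13).

Every possible value of $Q$ is built from $T$ by repeatedly adding a neighbour of a member which lies outside $U$. Such a set of size $M$ can be specified by a search which examines at most $M\beta k$ vertices and selects at most $M$ of them. There are therefore at most $(e\beta k)^M$ possible sets of size $M$. Put
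$$m_M=8k^2\big(M\log(4e\beta k)+10\ell\big).$$
Call a colouring *regular* if, for every possible set $Q$, every $S\subseteq Q$ and every colour $c$,
$$z_c(N(S))\le|Q|\quad\text{implies}\quad f_c(N(S))<m_{|Q|}.$$
By (13), the probability under $\pi$ of not being regular is at most
$$\sum_{M\ge1}(e\beta k)^M\,2^M\,k^2\,(4e\beta k)^{-M}n^{-10}=k^2n^{-10}.$$
Given the times and vertices of the updates, every state of $X$ and of $X'$ has distribution $\pi$. So both processes are regular throughout $[0,s]$, except with probability at most $2(ns+2)k^2n^{-10}\le n^{-2}$.

Suppose both current states are regular. Fix $c$, and let $S=\{u\in Q:X'(u)=c\}$. If $c$ is available at $v$ in $X$ but not in $X'$, then $v\in N(S)$. No vertex of $N(S)$ has colour $c$ in $X'$, so any which has colour $c$ in $X$ belongs to $Q$. By regularity of $X$, there are fewer than $m_{|Q|}$ such vertices $v$.

The same holds with $X$ and $X'$ exchanged. Hence $Q$ grows at rate at most
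$$2k\,m_{|Q|}\le160k^3\log(4e\beta k)\,(|Q|+\ell)\le(R/3)(|Q|+\ell),$$
since $R=\beta^{0.95}$ and $\beta\ge\beta_*$ is large in terms of $k$. This proves (12), and completes the proof of (6) in all three settings.

## 5 Synthesis

We now return to the original chain, which we again denote by $(X_u)$. Let
$$s_0=\min\{t,\ a\ell/(8R)\}.$$
For $s\le s_0$, inequality (6) gives $\Psi(s)\lesssim N^2n^{-3a/8}$. Since $a\ge1/(20(1+\log\ell)^2)$, the factor $n^{a/8}$ exceeds any fixed power of $\ell$. Hence $\Psi(s)\le N^2n^{-a/4}$ on $[0,s_0]$.

Apply Lemma 1(ii) with $A_0=a\ell/4$. By (4), and because $b\le\beta_r$, we have $Rt\le\beta_r^{0.97}\ell$. Therefore
$$\frac{A_0s_0}{2t}=\min\Big\{\frac{a\ell}8,\ \frac{a^2\ell^2}{64Rt}\Big\}\ge A,\qquad\text{where }A=\frac{a^2\ell}{64\,\beta_r^{0.97}},$$
and so $\Psi(t)\le2B^2N^2e^{-A}$. By (4) again, $A\ge a^2\ell^{1/98}/64$, which shows that $B^2e^{-A/2}=o(1)$.

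Next, $\lambda t\le2\kappa\beta_*\beta_r^{-0.98}\ell$, so
$$\frac{\lambda t}A\le\frac{128\,\kappa\,\beta_*}{a_r^2\,\beta_r^{0.01}}.$$
We have $\beta_r\ge\beta_*^{(1.01)^r}$, while $a_r$ decreases only polynomially in $r$. So the denominator is bounded below by a positive constant, whatever the value of $r$. We choose $\kappa$ small enough that $\lambda t\le A/4$ in every case.

Put $\mu=Ne^{-\lambda t}$. Then $\mu\ge n^{0.8}$, and Lemma 1(i) and the bound on $\Psi(t)$ give
$$\mathbf E[K(X_0,X_t)]\ge\mu,\qquad\Psi(t)\le2B^2e^{-A/2}\mu^2=o(\mu^2).$$

Let $m(\xi)$ and $\sigma(\xi)$ be the mean and standard deviation of $K(\xi,X_t)$ when $X_0=\xi$. Then
$$\mathbf E_\pi[m-10\sigma]\ge\mu-10\sqrt{\Psi(t)}\ge\mu/2.$$
So some proper colouring $\xi$ has $m(\xi)-10\sigma(\xi)\ge\mu/2$. By Chebyshev's inequality,
$$\mathrm{Prob}\big[K(\xi,X_t)\ge\mu/2\mid X_0=\xi\big]\ge0.99 .$$

Under $\pi$, the function $K(\xi,\cdot)$ has mean zero. By (5), a single move changes it by $\lesssim1$, so (3) shows that its variance is $\lesssim n$. Since $\mu^2\ge n^{1.6}$, we get
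$$\pi\big(K(\xi,\cdot)\ge\mu/2\big)=o(1).$$
Thus $\mathrm{d_{TV}}(P_t(\xi,\cdot),\pi)\ge0.98$, contradicting (2). We conclude that, for all large $n$,
$$\tau>\frac{nt}8=\frac\kappa8\,b^{0.01}\,n\log n .$$
Setting (G) gives Theorem 1, and settings (F) and (H) give the two parts of Theorem 2. □

## References

[1] M. Boban, X. Chen, W. Feng, H. Guo, J. Liu, K. Liu, X. Yang and X. Zhang, *Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold*, Preprint, arXiv:2612.26738.

[2] T. Coulhon and A. Sikora, *Gaussian heat kernel upper bounds via the Phragmén–Lindelöf theorem*, Proceedings of the London Mathematical Society **96** (2008), pp. 507–544.

[3] J. Ding and Y. Peres, *Mixing time for the Ising model: a uniform lower bound for all graphs*, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques **47** (2011), pp. 1020–1028.

[4] M. Dyer, L. A. Goldberg, C. Greenhill, M. Jerrum and M. Mitzenmacher, *An extension of path coupling and its application to the Glauber dynamics for graph colourings*, in *11th Annual Symposium on Discrete Algorithms*, ACM–SIAM, 2000, pp. 616–624.

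[5] M. Dyer, L. A. Goldberg and M. Jerrum, *Systematic scan for sampling colorings*, The Annals of Applied Probability **16** (2006), pp. 185–230.

[6] M. Dyer, C. Greenhill and M. Molloy, *Very rapid mixing of the Glauber dynamics for proper colourings on bounded-degree graphs*, Random Structures and Algorithms **20** (2002), pp. 98–114.

[7] T. P. Hayes and A. Sinclair, *A general lower bound for mixing of single-site dynamics on graphs*, The Annals of Applied Probability **17** (2007), pp. 931–952.

[8] M. Jerrum, *A very simple algorithm for estimating the number of k-colourings of a low-degree graph*, Random Structures and Algorithms **7** (1995), pp. 157–165.

[9] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, Cambridge, 2017.

[10] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society, Providence, 2017.

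[11] T. J. Lyons and W. Zheng, *A crossing estimate for the canonical process on a Dirichlet space and a tightness result*, Astérisque **157–158** (1988), pp. 249–271.

[12] C. Mizgerd, *The Glauber dynamics mixes rapidly on (Δ+2)-colorings*, Preprint, arXiv:2612.51126.

[13] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[14] E. Vigoda, *Improved bounds for sampling colorings*, Journal of Mathematical Physics **41** (2000), pp. 1555–1569.
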